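# All or Nothing in Adaptive Play: How Many Rounds It Takes to Help Optimize an Unobserved Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

A helper with $d_2$ action coordinates commits to affine policies, and an agent with $d_1$ coordinates best-responds under a private, strictly convex quadratic cost. Existing guarantees for this game depend on a condition number that the helper cannot see. We determine how many rounds are needed for a guarantee that does not. With $d=d_1+d_2$ and $N=\lceil d/d_1\rceil$, the threshold is exactly $N+\sum_{j=1}^{N-1}(d-jd_1)$. That many rounds suffice to reach the optimum. With one round fewer, no randomized helper can guarantee to remove any fixed fraction of the excess cost with any fixed positive probability. We also show that identifying the cost up to scale takes exactly $\max\{d+1,\lceil(d^2+3d-2)/(2d_1)\rceil\}$ rounds. Avoiding the inverse problem therefore saves a factor of order $d/d_2$.

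## 1 INTRODUCTION

An assistive machine often sees what its user does without seeing what the user wants. Isa et al. (2025, 2026) show that such a machine can still steer the pair to the user's optimum. The machine, called the *helper*, makes its action an affine function of the user's action. The user then optimizes along the graph of that policy. For smooth Polyak–Łojasiewicz costs, Isa et al. (2026) prove that repeating this step converges linearly, and they emphasize that no inverse problem is solved. Their rate degrades with the condition number of the cost. Because the cost is hidden, so is the number of rounds that the guarantee requires.

Related feedback models have a long history. When the user has one coordinate, a round is an exact line search. Smith (1962) and Powell (1964) minimize quadratics with finitely many such searches, and Stich et al. (2013) analyze searches along random lines. Roth et al. (2016) optimize from a follower's revealed preferences. Lower bounds are known for gradient queries on quadratics (Braverman et al., 2020) and for exact function values (Dorn et al., 2026; Kerger, 2026; Wu et al., 2026). These bounds do not cover best responses, each of which solves an entire $d_1$-dimensional problem, however ill-conditioned.

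We ask: *how many rounds does a helper need before it can promise any help at all, and is that fewer than it needs to learn the cost?* We answer both parts exactly for quadratic costs, the class used in the human-subject and linear–quadratic experiments of Isa et al. (2026).

**Contributions.**

- **Helping: a zero–one law.** For every pair of action dimensions, the best guaranteed contraction of the expected cost gap equals one below an explicit number of rounds, and zero from that number on. The lower bound is the main result, and it covers all adaptive randomized helpers.
- **Identification: an exact count.** We find the number of rounds needed to recover the cost. Independent random policies attain it.
- **Comparison: the value of skipping the inverse problem.** The ratio of the two counts is within a factor of three of $d/d_2$. When $d_2\le d_1$, helping takes $d_2+2$ rounds, however large $d_1$ is.

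## 2 PRELIMINARIES

Agent 1 chooses $x\in\mathbb R^{d_1}$ and the helper chooses $u\in\mathbb R^{d_2}$, where $d_1,d_2\ge1$. Write $z=(x,u)\in\mathbb R^d$, and fix an initial joint action $z_0$.

**Assumption 1. (Quadratic cost).** Up to an additive constant, $f(z)=\frac12z^\top Hz-b^\top z$, where $H\succ0$ and $b$ are unknown to the helper.

Let $z^*$ be the minimizer and $f^*$ the minimum. The pair $(H,b)$ has $D:=d(d+3)/2$ parameters.

**Assumption 2. (Best response).** In round $k$ the helper commits to $\pi_k(x)=c_k+L_kx$. It observes only $x_k=\arg\min_x f(x,\pi_k(x))$.

This is the game of Isa et al. (2026) with an exact inner loop and unrestricted affine policies.

**Stochastic Framework.** A *$T$-round helper* draws a random seed. It chooses each policy, and finally an output $\hat z\in\mathbb R^d$, as a Borel function of the seed and the earlier responses. The best contraction that can be guaranteed is

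$$\rho_T:=\inf_{T\text{-round helpers}}\ \sup_{f:\,z^*\ne z_0}\ \frac{\mathbb E[f(\hat z)-f^*]}{f(z_0)-f^*}.$$

Returning $z_0$ shows that $\rho_T\le1$.

Let $N:=\lceil d/d_1\rceil$, the size of the smallest spanning set of policies in Isa et al. (2026, Corollary 6). Define

$$T_{\rm help}:=N+\sum_{j=1}^{N-1}(d-jd_1),\qquad T_{\rm id}:=\max\Big\{d+1,\ \Big\lceil\frac{D-1}{d_1}\Big\rceil\Big\}.$$

If $d_2\le d_1$, then $T_{\rm help}=d_2+2$. If $d_1$ divides $d_2$, then $T_{\rm help}=d(d_2+2)/(2d_1)$.

### 2.1 ALGORITHM

Algorithm 1 is a block version of the parallel-subspace construction of Smith (1962) and Powell (1964). It maintains an affine space $y+E$ containing $z^*$.

**Algorithm 1** Elimination by parallel policies

1. Set $y\leftarrow z_0$ and $E\leftarrow\mathbb R^d$.
2. While $\dim E>d_1$:
   - Draw a uniformly random $d_1$-dimensional subspace $S\subset E$.
   - Choose a basis $e_1,\dots,e_m$ of a complement of $S$ in $E$, and put $e_0=0$.
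   - For $i=0,\dots,m$, play the policy with graph $y+e_i+S$ and record the joint action $y_i$.
   - Set $y\leftarrow y_0$ and $E\leftarrow\operatorname{span}\{y_i-y_0:1\le i\le m\}$.
3. Play a policy whose graph contains $y+E$, and return the joint action.

Randomization serves only to ensure that the required policies exist.

## 3 THEORETICAL GUARANTEES

**Intuition.** Each response imposes $d_1$ linear equations on $(H,b)$. Algorithm 1 finds the optimum and a basis in which $H$ is block diagonal, with blocks of size at most $d_1$. It never learns the blocks, because Agent 1 optimizes within them. The number of parameters left unknown is

$$M:=(N-1)\binom{d_1+1}{2}+\binom{r+1}{2},\qquad r:=d-(N-1)d_1.$$

Counting the entries of $b$ and of the off-diagonal blocks gives $D-M=d+d_1\sum_{j=1}^{N-1}(d-jd_1)$. Hence

$$T_{\rm help}=\lceil (D-M)/d_1\rceil.\tag{1}$$

The difficulty is to show that no helper can leave more than $M$ parameters unknown, even if it only wants a small chance of a small improvement. We use costs with one nearly flat direction, along which almost all of the available improvement lies. Nearly singular Hessians also drive the lower bound of Braverman et al. (2020).

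We track the span of the flat directions that remain locally possible. If a round lowers its dimension by $n$, the round makes at most $\binom{\min(n,d_1)+1}{2}$ further parameters irrelevant to the small curvature. These numbers sum to at most $M$. Before round $T_{\rm help}$, some perturbation that changes the small curvature therefore remains invisible.

### 3.1 HELPING

**Proposition 1. (Finite termination).** Under Assumptions 1 and 2, for every $f$, Algorithm 1 is almost surely well defined and returns $z^*$ after $T_{\rm help}$ rounds.

**Theorem 1. (No guaranteed progress below the threshold).** Suppose Assumptions 1 and 2 hold and $T<T_{\rm help}$. For every $T$-round helper, every $\rho\in(0,1)$ and every $\delta>0$, there is a cost with $z^*\neq z_0$ such that

$$\mathbb P\big[f(\hat z)-f^*\le\rho\,(f(z_0)-f^*)\big]<\delta.$$

The proofs are in Appendices B.2 and B.3. Theorem 1 gives $\rho_T\ge\rho(1-\delta)$ for all such $\rho$ and $\delta$, so the two results determine $\rho_T$.

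**Corollary 1. (Zero–one law).** For all $d_1,d_2\ge1$,

$$\rho_T=\begin{cases}1,&T<T_{\rm help},\\0,&T\ge T_{\rm help}.\end{cases}$$

The lower bound carries over to any larger class of costs, including the smooth Polyak–Łojasiewicz class with unknown constants.

### 3.2 IDENTIFYING THE COST

Responses do not change when the cost is rescaled. We therefore say that a helper *identifies* $f$ if it outputs a positive multiple of $(H,b)$.

**Theorem 2. (Exact cost of the inverse problem).** Under Assumptions 1 and 2:

a. If $T<T_{\rm id}$, every $T$-round helper identifies $f$ with probability zero, for Lebesgue-almost every $(H,b)$.

b. For every $f$, the responses to $T_{\rm id}$ policies with independent standard Gaussian coefficients almost surely determine $(H,b)$ up to a positive factor.

**Corollary 2. (Helping versus identifying).** For all $d_1,d_2\ge1$,

$$\frac{d}{3d_2}\le\frac{T_{\rm id}}{T_{\rm help}}\le\frac{3d}{d_2}.$$

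The proofs are in Appendices B.4 and B.5.

## 4 EXAMPLES

The table evaluates both counts for the quadratic games of Isa et al. (2026) and for two unbalanced games. The entries come from the formulas, and no experiments were run.

| Game | $d_1\times d_2$ | $T_{\rm help}$ | $T_{\rm id}$ |
|---|---|---|---|
| Human–machine task | $1\times1$ | 3 | 4 |
| Human–machine task | $1\times2$ | 6 | 8 |
| Human–machine task | $2\times1$ | 3 | 4 |
| Human–machine task | $2\times2$ | 4 | 7 |
| Open-loop linear–quadratic game | $30\times30$ | 32 | 63 |
| Small helper | $100\times2$ | 4 | 103 |
| Large helper | $2\times100$ | 2601 | 2677 |

**Three rounds solve the scalar task.** Its cost is $\frac34x^2-\frac12xu+\frac34u^2$. The policies $u=1$ and $u=2$ draw the responses $x=\frac13$ and $x=\frac23$. The line through these joint actions is $u=3x$, and the response to that policy is the optimum.

## 5 DISCUSSION

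The benefit of avoiding the inverse problem depends on who controls more coordinates. A helper with two actuators needs four rounds to assist an agent with a hundred, and it leaves most of the cost unknown. When the sizes are reversed, helping takes nearly as long as identifying.

The results have two main limits. First, the upper bounds require exact responses and a quadratic cost, and they may use steep policies. The method of Isa et al. (2026) tolerates noise and non-quadratic costs. Second, the condition number of the hard cost in Theorem 1 depends on the helper, and we do not bound it. The theorem does not describe what is possible when a bound on the condition number is known.

## 6 CONCLUSION

For an unknown quadratic cost, the first round at which a helper can guarantee any improvement is also the round at which it can guarantee the optimum. We computed that round, and the round at which the cost becomes identifiable, for all action dimensions.

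## A ORGANIZATION OF APPENDIX

Appendix B.1 describes the costs consistent with a sequence of responses. Appendices B.2–B.5 prove Proposition 1, Theorem 1, Theorem 2 and Corollary 2, in that order.

## B EXTENDED PROOFS

### B.1 PRELIMINARIES

We use repeatedly that a real-analytic function on a connected analytic manifold either vanishes identically or vanishes only on a closed null set.

Let $\mathcal W$ be the $D$-dimensional space of pairs $w=(H_w,b_w)$ with $H_w$ symmetric, and let $\Omega=\{w:H_w\succ0\}$. Write the graph of a policy as $\{a+Vx\}$, where $a=(0,c)$ and $V=\begin{bmatrix}I\\L\end{bmatrix}$.

Given this policy and a linear subspace $W\subset\mathcal W$, define

$$W^x:=\{w\in W:V^\top(H_w(a+Vx)-b_w)=0\},$$
$$W^\circ:=\{w\in W:V^\top H_wV=0,\ V^\top(H_wa-b_w)=0\}.$$

Thus $W^\circ$ consists of the costs in $W$ that are constant on the graph. For every $x$,

$$W^\circ=\{w\in W^x:V^\top H_wV=0\}.\tag{2}$$

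Suppose $W$ meets $\Omega$. The response is the rational map

$$R(w)=(V^\top H_wV)^{-1}V^\top(b_w-H_wa),\qquad w\in W.$$

Where it is defined, $R(w)=x$ if and only if $w\in W^x$. Call $w$ *regular* if $R$ is defined at $w$ and its differential has maximal rank there. The other points form a proper algebraic subset $Z\subset W$. Both $R$ and $Z$ are invariant under translation by $W^\circ$.

By the constant rank theorem, near a regular point some tuple $t$ of components of $R$ has independent differentials and determines $R=x(t)$. The level sets of $t$ are open subsets of the spaces $W^{x(t)}$.

Now fix a helper and its seed. Responses $x_1,x_2,\dots$ determine its policies and the spaces $W_0=\mathcal W$, $W_k=W_{k-1}^{x_k}$. A cost in $\Omega$ produces the first $k$ responses if and only if it lies in $W_k$. Moreover,

$$\dim W_k\ge D-kd_1.\tag{3}$$

### B.2 PROPOSITION 1 (FINITE TERMINATION)

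*Proof.* First suppose that all $d_1$-dimensional affine subspaces can be played. Assume $z^*\in y+E$, and let $\Pi$ be the $H$-orthogonal projection onto $S$. Then

$$y_i=z^*+(I-\Pi)(y+e_i-z^*).$$

The vectors $y_i-y_0=(I-\Pi)e_i$, for $i\geq1$, form a basis of the $H$-orthogonal complement $E'$ of $S$ in $E$. Also $y_0-z^*\in E'$. Each pass therefore preserves $z^*\in y+E$ and lowers $\dim E$ by $d_1$.

Pass $j$ uses $d-jd_1+1$ rounds, and there are $N-1$ passes. The final graph contains $z^*$, so the final joint action is $z^*$. The total is $T_{\rm help}$ rounds.

The required policies exist if each $S$ and the final $E$ meet $\{0\}\times\mathbb R^{d_2}$ only at zero. Uniform subspace distributions for different inner products have the same null sets, so we may check this when each $S$ is uniform for the $H$-inner product. That process is invariant under the $H$-orthogonal group. Each $S$ and the final $E$ is then an $H$-uniform subspace of $\mathbb R^d$ of dimension at most $d_1$. It almost surely meets a fixed $d_2$-dimensional subspace only at zero. □

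### B.3 THEOREM 1 (NO GUARANTEED PROGRESS BELOW THE THRESHOLD)

Let $\mathcal U\subset\mathcal W$ be the open set on which the least eigenvalue $\lambda(w)$ of $H_w$ is simple and its unit eigenvector $v(w)$ is not orthogonal to $b_w$. Fix the sign by requiring $b_w^\top v(w)>0$. Both $\lambda$ and $v$ are analytic on $\mathcal U$, and

$$d\lambda_w(B)=v(w)^\top H_Bv(w).$$

Let $X=\{w\in\mathcal U:\lambda(w)=0\}$. These costs are convex and unbounded below.

A *patch* in a linear subspace $W$ is a nonempty, connected, relatively open subset $P$ of $X\cap W$ on which $d\lambda|_W\ne0$. It is an analytic hypersurface of $W$, and its existence implies that $W$ meets $\Omega$. Define

$$\mathcal K(P):=\operatorname{span}\{v(w):w\in P\},\qquad \mathcal N(P):=\{B\in W:H_B\,\mathcal K(P)=0\}.$$

The first lemma rests on the description of faces of a spectrahedron by kernels (Ramana and Goldman, 1995). Bhardwaj et al. (2011) use that description to split off blocks along flat facets. Our patches may be curved.

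**Lemma 1. (Flat directions).** Let $P$ be a patch in $W$ and let $B\in W$. If $v(w)^\top H_Bv(w)=0$ for all $w\in P$, then $B\in\mathcal N(P)$.

*Proof.* The constant vector field $B$ is tangent to $P$. Hence $w+sB\in P$ for each $w\in P$ and all small $s$. The matrix $H_w+sH_B$ is then positive semidefinite, and its quadratic form vanishes at $v(w)$. It therefore annihilates $v(w)$. So does $H_w$, and thus $H_Bv(w)=0$. □

Let $A\subset\Omega$ be Borel. Call $A$ *thin at* $w\in P$ if $w$ has a neighborhood $O$ in $W$ such that

$$\operatorname{vol}_W\big(A\cap O\cap\{0<\lambda<\epsilon\}\big)=o(\epsilon)\quad\text{as }\epsilon\downarrow0.$$

Call $A$ *thin along* $P$ if it is thin at every point of $P$.

**Lemma 2. (Null sets can be ignored).** Let $(\xi,\lambda)$ be local coordinates on $W$ in which $P$ is $\{\lambda=0\}$.

a. If $A$ is thin at each point of a compact set $C\times\{0\}$ in the chart, then $A\cap(C\times(0,\epsilon))$ has coordinate volume $o(\epsilon)$.

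b. If $A$ is thin at almost every point of $P$, it is thin along $P$.

*Proof.* Coordinate volume and $\operatorname{vol}_W$ are comparable on compact sets. For (a), finitely many of the neighborhoods $O$ cover $C\times[0,\epsilon]$ when $\epsilon$ is small.

For (b), take a small ball $\Xi$ of $\xi$-values around any point, and let $\eta>0$. Choose a compact set $C\subset\Xi$ of points at which $A$ is thin, with $|\Xi\setminus C|<\eta$. By (a), the volume of $A\cap(\Xi\times(0,\epsilon))$ is at most $o(\epsilon)+\eta\epsilon$. Since $\eta$ is arbitrary, this volume is $o(\epsilon)$. □

The next lemma is the key step. It chooses a response such that a perturbation invisible in this round can belong to $\mathcal N$ afterwards only if it did before.

**Lemma 3. (One round).** Let $P$ be a patch in $W$ along which $A$ is not thin. Fix a policy with $W^\circ\not\subset\mathcal N(P)$. Then there are a response $x$ and a patch $P'\subset P$ in $W^x$ such that $A$ is not thin along $P'$ and

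$$\mathcal N(P')\cap W^\circ\subset\mathcal N(P).\tag{4}$$

*Proof.* **Step 1 (Coordinates).** Choose $B_0\in W^\circ\setminus\mathcal N(P)$. By Lemma 1 and analyticity, $d\lambda(B_0)\ne0$ almost everywhere on $P$. In particular, $P+\mathbb RB_0$ has nonempty interior in $W$. The proper algebraic set $Z$ is invariant under translation by $\mathbb RB_0$, so it cannot contain $P$. Hence almost every point of $P$ is regular and satisfies $d\lambda(B_0)\ne0$.

Fix such a point, and take $t$ as in Appendix B.1. Since $dt(B_0)=0$, the functions $(t,\lambda)$ have independent differentials. Extend them to an analytic chart

$$(t,y,\lambda)\in\Theta\times Y\times(-\epsilon_0,\epsilon_0),$$

where $\Theta$ and $Y$ are small balls and $\{\lambda=0\}\subset P$. For each $t$, the set $P_t=\{t\}\times Y\times\{0\}$ is a patch in $W^{x(t)}$. Write $v(t,y)$ for the kernel vector on it.

**Step 2 (Almost every slice satisfies (4)).** Put

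$$\mathcal F_t:=\mathcal N(P_t)\cap W^\circ=\{B\in W^\circ:H_Bv(t,y)=0\text{ for all }y\in Y\}.$$

Choose $t_0$ minimizing $\dim\mathcal F_t$, and finitely many points $y_i$ whose equations already define $\mathcal F_{t_0}$. The linear map $\Phi_t:B\mapsto(H_Bv(t,y_i))_i$ on $W^\circ$ depends analytically on $t$. On an open set $\Theta'\subset\Theta$ of full measure, its rank is at least that of $\Phi_{t_0}$. For $t\in\Theta'$,

$$\dim\mathcal F_t\le\dim\ker\Phi_t\le\dim\mathcal F_{t_0}\le\dim\mathcal F_t.$$

So $\mathcal F_t=\ker\Phi_t$ has constant dimension and varies smoothly on $\Theta'$.

Let $B(t)\in\mathcal F_t$ be smooth, and let a dot denote any partial derivative in $t$. Differentiating $v^\top H_{B(t)}v=0$ and using $H_{B(t)}v=0$ gives

$$v^\top H_{\dot B(t)}v=0\quad\text{on }P_t.$$

The space $W^\circ$ does not depend on $t$, so $\dot B(t)\in W^\circ\subset W^{x(t)}$. Lemma 1, applied to $P_t$, now gives $\dot B(t)\in\mathcal F_t$.

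Let $\Pi_t$ be the orthogonal projection of $W^\circ$ onto $\mathcal F_t$. Applying the last conclusion to the columns of $\Pi_t$ gives $(I-\Pi)\dot\Pi=0$. Differentiating $\Pi^2=\Pi$ then gives $\dot\Pi\,\Pi=0$, and transposing gives $\Pi\dot\Pi=0$. Thus $\dot\Pi=0$, and $\mathcal F_t$ is locally constant on $\Theta'$.

Consequently, if $t\in\Theta'$ and $B\in\mathcal F_t$, then $H_Bv$ vanishes on an open subset of $P$. By analyticity it vanishes on all of $P$. This proves (4) for $P'=P_t$.

**Step 3 (Some such slice is not thin).** Suppose that, in every chart from Step 1, the set $A$ is thin along $P_t$ for all $t\in\Theta'$. Let $Y'\subset Y$ be a smaller concentric closed ball. By Lemma 2a, for $t\in\Theta'$,

$$\epsilon^{-1}\big|\{(y,\lambda)\in Y'\times(0,\epsilon):(t,y,\lambda)\in A\}\big|\longrightarrow0.$$

The left side is at most $|Y'|$. By Fubini's theorem and bounded convergence, $A$ is thin at the center of the chart. It is therefore thin at almost every point of $P$. Lemma 2b then contradicts the hypothesis. □

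It remains to show that the hypothesis of Lemma 3 holds in every round before $T_{\rm help}$.

**Lemma 4. (Counting parameters).** Consider $k$ policies with matrices $V_1,\dots,V_k$. Let $P_0\supset\dots\supset P_{k-1}$ be patches in $W_0=\mathcal W,\dots,W_{k-1}$, with each consecutive pair satisfying (4) for the corresponding policy. If the $k$th policy satisfies $W_{k-1}^\circ\subset\mathcal N(P_{k-1})$, then $k\ge T_{\rm help}$.

*Proof.* For $j<k$, write $\mathcal K_j=\mathcal K(P_j)$ and $\mathcal N_j=\mathcal N(P_j)$. Choose any $x_k$, and set $W_k=W_{k-1}^{x_k}$, $\mathcal K_k=\{0\}$ and $\mathcal N_k=W_k$.

Small rotations of a point of $P_0$ remain in $P_0$, so $\mathcal K_0=\mathbb R^d$. The spaces $\mathcal K_j$ are nested, and the numbers $n_j=\dim\mathcal K_{j-1}-\dim\mathcal K_j$ sum to $d$.

For $1\le j\le k$, an element $B\in\mathcal N_j$ belongs to $\mathcal N_{j-1}$ under either of the following conditions.

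- **(i)** $V_j^\top H_BV_j=0$. This suffices by (2) and (4) when $j<k$, and by (2) and the hypothesis when $j=k$.
- **(ii)** The quadratic form of $H_B$ vanishes on $\mathcal K_{j-1}$. This suffices by Lemma 1.

Condition (i) consists of $\binom{d_1+1}2$ linear equations. Since $H_B\mathcal K_j=0$, the form in (ii) descends to $\mathcal K_{j-1}/\mathcal K_j$, so (ii) consists of $\binom{n_j+1}2$ linear equations. Use the smaller system at each step. Then $\bigcap_{j=0}^k\mathcal N_j$ has codimension in $W_k$ at most

$$\sum_{j=1}^k\binom{\min(n_j,d_1)+1}{2}\le M.$$

The inequality follows from convexity of $n\mapsto\binom{n+1}2$. Among integer parts of size at most $d_1$ and total at most $d$, the sum is largest for $(d_1,\dots,d_1,r)$.

We claim that the intersection is zero. Since $\mathcal K_0=\mathbb R^d$, each of its elements has the form $(0,\beta)$. Membership in $W_k$ gives $V_j^\top\beta=0$ for every $j$. Then $(\beta\beta^\top,0)$ lies in $W_k=\mathcal N_k$ and satisfies (i) for every $j$. It therefore lies in $\mathcal N_0$, which forces $\beta=0$.

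Hence $\dim W_k\le M$. By (3) and (1), $k\ge T_{\rm help}$. □

*Proof of Theorem 1.* Fix the seed. Let $A\subset\Omega$ be the Borel set of costs for which $f(\hat z)-f^*\le\rho(f(z_0)-f^*)$. Fix a patch $P_0$ in $\mathcal W$, and suppose that $A$ is not thin along it.

We construct responses and patches for $k=1,\dots,T$. Given $x_1,\dots,x_{k-1}$, take the helper's next policy. Since $k<T_{\rm help}$, Lemma 4 gives $W_{k-1}^\circ\not\subset\mathcal N(P_{k-1})$. Lemma 3 then supplies $x_k$ and a patch $P_k\subset P_{k-1}$ in $W_k$ that satisfies (4) and along which $A$ is not thin.

All costs in $W_T\cap\Omega$ produce the same responses, and hence the same output $\hat z$. Let $w\in W_T\cap\Omega$ approach any point of $P_T$. The values $f_w(\hat z)$ and $f_w(z_0)$ stay bounded, while

$$f_w^*=-\tfrac12b_w^\top H_w^{-1}b_w\le-\frac{(b_w^\top v(w))^2}{2\lambda(w)}\longrightarrow-\infty.$$

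The ratio of the two cost gaps tends to $1>\rho$. So $A$ misses a neighborhood in $W_T$ of each point of $P_T$, and it is thin along $P_T$. This contradiction shows that $A$ is thin along $P_0$, for every seed.

Now fix a chart $(\xi,\lambda)$ at a point of $P_0$ and a small closed ball $C$ of $\xi$-values, both independent of the seed. Let $\mu_\epsilon$ be uniform on $C\times(0,\epsilon)$. Lemma 2a gives $\mu_\epsilon(A)\to0$ for every seed. By bounded convergence and Fubini's theorem,

$$\int\mathbb P[w\in A]\,d\mu_\epsilon(w)\longrightarrow0.$$

For small $\epsilon$, a set of costs of positive measure therefore has success probability below $\delta$. Almost all of these costs have $z^*\ne z_0$. □

### B.4 THEOREM 2 (EXACT COST OF THE INVERSE PROBLEM)

*Proof of (a).* Fix the seed and a sequence of responses produced by some cost in $\Omega$. We first show that $\dim W_T\ge2$.

If $Td_1<D-1$, this follows from (3). Otherwise $T\le d$, so some nonconstant affine function $\ell$ vanishes at all $T$ joint actions. The gradient of $\ell^2$ vanishes there too. Thus $\ell^2$, without its constant term, belongs to $W_T$. Its Hessian has rank one and $d\ge2$, so it is not proportional to the true cost.

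Let $A\subset\Omega$ be the set of costs that the helper identifies. It meets each $W_T$ in at most a ray, so $A\cap W_T$ is null in $W_T$. If $A\cap W^x$ is null in $W^x$ for every $x$, then Fubini's theorem near regular points shows that $A\cap W$ is null in $W$. By backward induction, $A$ is null in $\mathcal W$. Integrating over the seed proves (a). □

Part (b) is a generic interpolation problem with partial derivative data, similar to those of Brambilla and Ottaviani (2011). Here the data are constrained, because the prescribed directions must be orthogonal to the true gradient. We use the defect form of Rado's theorem (Rado, 1942; Perfect, 1969): for subspaces $A_1,\dots,A_n$ of a finite-dimensional vector space,

$$\max_{a_i\in A_i}\dim\operatorname{span}\{a_1,\dots,a_n\}=\min_{J\subset\{1,\dots,n\}}\Big(\dim\sum_{i\in J}A_i+n-|J|\Big).\tag{5}$$

*Proof of (b).* Let $T=T_{\rm id}$. Then $T\ge\max(d+1,4)$, since $T=4$ when $d=2$.

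**Step 1 (One configuration suffices).** We must show that the response equations almost surely have rank $D-1$, the largest possible value. For fixed $f$, their coefficients are rational in the policy parameters. It is therefore enough to find one choice of policies with this rank. The rank condition is open and graphs are dense, so we may use arbitrary $d_1$-dimensional affine subspaces.

After an affine change of coordinates, $f(z)=\frac12\|z\|^2$ up to a constant. If $S_i\subset z_i^\perp$, the minimizer on $z_i+S_i$ is $z_i$. Fix generic points $z_1,\dots,z_T$, and let $A_i$ be the space of functionals

$$w\mapsto s^\top(H_wz_i-b_w),\qquad s\perp z_i.$$

Since $d_1\le d-1$, any $d_1$ elements of $A_i$ can be included among the equations of one round. Apply (5) with $d_1$ copies of each $A_i$. The minimum is attained by taking all or none of the copies of each space. So it suffices to show, for every $J\subset\{1,\dots,T\}$ of size $j$, that

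$$\dim G_J-1\le d_1(T-j),\tag{6}$$

where $G_J:=\{w:H_wz_i-b_w\in\mathbb Rz_i\text{ for all }i\in J\}$ is the annihilator of $\sum_{i\in J}A_i$.

**Step 2 (The dimension of $G_J$).** Let $j\ge1$. For $w\in G_J$, write $H_wz_i-b_w=\gamma_iz_i$. The kernel of $w\mapsto(\gamma_i)_{i\in J}$ is isomorphic to the space of symmetric matrices that annihilate all differences $z_i-z_l$ with $i,l\in J$. It has dimension $\binom{(d+2-j)_+}{2}$.

Symmetry of $H_w$ gives $(\gamma_i-\gamma_l)z_i^\top z_l=b_w^\top(z_i-z_l)$. Summing around a triangle yields

$$(\gamma_i-\gamma_l)z_i^\top z_l+(\gamma_l-\gamma_m)z_l^\top z_m+(\gamma_m-\gamma_i)z_m^\top z_i=0.$$

For three generic points this equation is nontrivial. For four generic points these equations force the four $\gamma_i$ to be equal. Both are rank conditions, so one example verifies them. For the points $(1,0),(0,1),(1,1),(1,-1)$ in a coordinate plane, the triangles $123$, $124$ and $134$ give

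$$\gamma_1=\gamma_2,\qquad 2\gamma_4=\gamma_1+\gamma_2,\qquad \gamma_3=\gamma_4.$$

The image of $w\mapsto(\gamma_i)$ thus has dimension at most two when $j\in\{2,3\}$, and at most one otherwise. Hence $\dim G_J-1\le h_j$, where

$$h_0=D-1,\qquad h_j=\binom{(d+2-j)_+}{2}+\mathbf 1_{\{2,3\}}(j)\quad(j\ge1).$$

**Step 3 (Convexity).** The decrement $h_j-h_{j+1}$ equals $d-1$ for $0\le j\le3$, and $(d+1-j)_+$ for $j\ge4$. These decrements are nonincreasing, so $(h_j)$ is convex. Since $h_T=0$ and $h_0\le d_1T$,

$$h_j\le(1-j/T)\,h_0\le d_1(T-j).$$

This proves (6). The solutions of the response equations almost surely form a line, and $H\succ0$ selects the positive ray. □

### B.5 COROLLARY 2 (HELPING VERSUS IDENTIFYING)

*Proof.* Since $M\le d(d_1+1)/2$, equation (1) gives $T_{\rm help}\ge d(d_2+2)/(2d_1)$. Also $T_{\rm id}\le d(d+3)/d_1$. The ratio is therefore at most $2(d+3)/(d_2+2)\le3d/d_2$.

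If $d_2\le d_1$, the ratio is at least $(d+1)/(d_2+2)\ge d/(3d_2)$. If $d_2>d_1$, then $d/(3d_2)<1$, while $T_{\rm id}\ge T_{\rm help}$ follows from (1) and $M\ge1$. □
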